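\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Error Margin of Linear-Quadratic Value Iteration\\ in Continuous Time Has Exact Order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers obtained by approximate value iteration are commonly certified by a stopping test on consecutive iterates, but arbitrarily small persistent errors can keep this test from ever succeeding. This paper determines how much error the iteration tolerates without such a test. We consider stabilizable continuous-time linear-quadratic problems with $n$ states and positive definite weights. Each iteration commits an arbitrary quadratic error of at most $c$ times the minimal cost over one horizon. We show that if $c<1/(7n)$, then all sufficiently late sampled-data controllers are stabilizing, and their cost is asymptotically within a factor $1+(2nc/(1-7nc))^2$ of the optimum. The plant, the weights, and the horizon affect only the number of iterations required. Conversely, for $n\geq2$ and $c>1/(2n-1)$, periodic errors make infinitely many controllers destabilizing for some single-input plant and every sufficiently short horizon. For large $n$, we locate the largest error level tolerated by all problems of order $n$ between $0.2406/n$ and $(0.25+o(1))/n$.
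\end{abstract}

\section{Introduction}

Value iteration (VI) approximates the optimal value function $V_\infty$ of an infinite-horizon control problem by a sequence of short-horizon problems. In the continuous-time scheme of Moreno-Mora and Streif \cite{MS}, each step solves a problem of horizon $T$ with the previous iterate as terminal cost, and commits an error $e_j$. The errors are measured by $|e_j|\leq cV_1$, where $V_1$ is the minimal cost over one horizon. Their controller is certified once consecutive iterates differ by at most $c_\delta$ times the running cost, with $c+c_\delta<1$. Under further regularity conditions, it is then stabilizing, with cost at most $(1+c)/(1-c-c_\delta)$ times the optimum.

With persistent errors, however, the iterates need not settle. Section~\ref{sec:test} gives, for every $c>0$, a second-order problem on which the test fails at every iteration. This raises the question of what the error bound guarantees by itself. Is there an error level below which VI eventually produces only stabilizing controllers, whatever the plant, the weights, and the horizon?

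The available error conditions depend on the problem. For nonlinear discrete-time systems, relative errors keep the iterates close to the optimal value function \cite{LR,H16}. Stability then follows from a stopping test \cite{H16}, or from $c<1+2\gamma-\sqrt{4\gamma^2+4\gamma}\approx1/(4\gamma)$, where $\gamma$ bounds the ratio of the cost of an initial stabilizing policy to the stage cost \cite[Thm.~2]{H18}. The corresponding ratio $V_\infty/V_1$ grows like $1/T$ for short horizons and is unbounded over plants of any fixed order. Finite termination of stopping tests is proved in \cite{GPNBD} for exact VI. For linear-quadratic problems, inexact VI is robust with constants that depend on the problem data \cite{BJ,SWI}. Whether the gain of a Riccati iterate is stabilizing when held fixed is a classical question, usually treated through monotonicity of the iterates \cite{BGPK}, which errors destroy. We are not aware of an error threshold for VI that is uniform over plants.

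This work shows that such a threshold exists for linear-quadratic problems with quadratic errors, and that it is governed by the state dimension. Let $c_n^\star$ be the supremum of the levels $c$ at which, for every problem of order $n$, all but finitely many controllers are stabilizing. We prove
\begin{equation}\label{eq:summary}
\frac1{7n}\leq c_n^\star\leq\frac1{2n-1},\qquad
0.2406\ldots=\frac12\ln\frac{1+\sqrt5}2\leq\liminf_{n\to\infty}nc_n^\star\leq\limsup_{n\to\infty}nc_n^\star\leq\frac14 .
\end{equation}
The asymptotic constant is thus determined to within $4\%$; we do not prove that the limit exists. For $c<1/(7n)$ we also obtain a suboptimality bound that is quadratic in $c$, whereas that of \cite{MS} is linear. Its leading coefficient $4n^2$ cannot be lowered below $(2n-3)^2$. Unlike \cite{MS,H16,H18}, we treat neither nonlinear systems nor nonquadratic errors.

As in \cite{H16,H18}, we read the errors as a time-varying perturbation of the stage cost. The factor $n$ enters through the comparison of peak and RMS gains by Boyd and Doyle \cite{BD}, from which we also take the use of all-pass filters with widely separated poles. One step in the proof of Theorem~\ref{thm:constant} is patterned on oscillation inequalities for ergodic averages \cite{JKRW}.

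\textit{Notation:} $|\cdot|$ is the Euclidean norm, $\norm{\cdot}$ the induced norm, $\rho$ the spectral radius, and $\mathbf e_j$ the $j$th unit vector. For a polynomial $p(\zeta)=\sum_tp_t\zeta^t$, let $\norm p_\infty\coloneqq\max_{|\zeta|=1}|p(\zeta)|$. For a real or complex vector sequence $y=(y_k)_{k\geq0}$, $\norm y_2$ is the $\ell^2$ norm, and
\[
[y]_L\coloneqq\Bigl(\frac1L\sum_{k<L}|y_k|^2\Bigr)^{1/2},\qquad [y]\coloneqq\sup_{L\geq1}[y]_L .
\]
Vectors are identified with constant sequences, and $\Psi\coloneqq\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

\section{Problem Setup and Preliminaries}

A \emph{problem of order $n$} consists of a horizon $T>0$ and of a system and stage cost
\[
\dot x=Ax+Bu,\qquad \ell(x,u)=x^\top Qx+u^\top Ru,
\]
with $x\in\R^n$ and any number of inputs, subject to the following assumption.

\begin{asm}
The pair $(A,B)$ is stabilizable, $Q\succ0$, and $R\succ0$.
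\end{asm}

The optimal infinite-horizon cost is then $V_\infty(x)=x^\top P_\infty x$ with $P_\infty\succ0$.

\subsection*{Value iteration in continuous time}
For $P\succeq0$, define
\[
x^\top\Ric(P)x\coloneqq\min_{u(\cdot)}\int_0^T\ell(x(t),u(t))\,dt+x(T)^\top Px(T),\qquad x(0)=x,
\]
and let $\Phi(P)x$ be the optimal end point. Put $W\coloneqq\Ric(0)\succ0$, so that $V_1(x)=x^\top Wx$. With quadratic errors $e_j(x)=x^\top E_jx$, the scheme of \cite{MS} reads
\begin{equation}\label{eq:vi}
P_0=0,\qquad P_{j+1}=\Ric(P_j)+E_j,\qquad -cW\preceq E_j\preceq cW .
\end{equation}
We say that the errors have \emph{level} $c\in[0,1)$. On each interval $[kT,(k+1)T)$, the controller $\kappa_i$ applies the optimal input for the terminal weight $P_i$. It is exponentially stabilizing if and only if $\rho(\Phi(P_i))<1$, and its closed-loop cost is denoted by $J_i^{\rm cl}$. The \emph{error margin} $c_n^\star$ is the supremum of all $c\in[0,1)$ such that, for every problem of order $n$ and all errors of level $c$, all but finitely many $\kappa_i$ are stabilizing. Finitely many exceptions must be allowed even for $c=0$.

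\subsection*{Normalized coordinates}
Except in the proof of Theorem~\ref{thm:unstable}, we choose coordinates with $P_\infty=I$ and $R=I$. For $A_c\coloneqq A-BB^\top$, the algebraic Riccati equation becomes
\begin{equation}\label{eq:are}
A_c+A_c^\top+BB^\top+Q=0 .
\end{equation}
Conversely, any triple $(A_c,B,Q)$ with $Q\succ0$ that satisfies \eqref{eq:are} defines a problem with $P_\infty=I$. We call such triples \emph{normalized}. For $u=-B^\top x+v$, \eqref{eq:are} gives $\ell+\frac d{dt}|x|^2=|v|^2$. Let
\[
F\coloneqq e^{A_cT},\qquad \Gamma\coloneqq\Bigl(\int_0^Te^{A_ct}BB^\top e^{A_c^\top t}dt\Bigr)^{1/2},\qquad C\coloneqq W^{1/2}.
\]
The end points reachable from $x$ are $x_+=Fx+\Gamma v$ with $v\in\R^n$. The least running cost of reaching $x_+$ is $|x|^2-|x_+|^2+|v|^2$, where $v$ has minimal norm. This cost is at least $V_1(x)$, so
\begin{equation}\label{eq:diss}
|Cx|^2+|Fx+\Gamma v|^2\leq|x|^2+|v|^2\qquad\text{for all }x,v .
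\end{equation}
Thus $\left[\begin{smallmatrix}F&\Gamma\\C&0\end{smallmatrix}\right]$ and its transpose are contractions. In particular,
\begin{equation}\label{eq:gram}
\norm F<1,\qquad \sum_{k\geq0}(F^k)^\top C^2F^k\preceq I,\qquad \sum_{k\geq0}F^k\Gamma^2(F^k)^\top\preceq I .
\end{equation}
Moreover, for $D\succeq-I$,
\begin{equation}\label{eq:onestep}
x^\top\Ric(I+D)x=|x|^2+\min_v\bigl\{|v|^2+(Fx+\Gamma v)^\top D(Fx+\Gamma v)\bigr\}.
\end{equation}

Let $\Delta=(\Delta_k)_{k\geq0}$ be real symmetric matrices with $\norm{\Delta_k}\leq c<1$. Define the symmetric matrix $D_\Delta$ by
\[
x_0^\top D_\Delta x_0\coloneqq\min_{v\in\ell^2}\sum_{k\geq1}|v_k|^2+\sum_{k\geq0}y_k^\top\Delta_ky_k,\qquad x_k=Fx_{k-1}+\Gamma v_k,\quad y_k=Cx_k,
\]
and let $\mathcal D_c$ be the set of all such matrices. By \eqref{eq:diss}, $\norm y_2^2\leq|x_0|^2+\norm v_2^2$. Hence the minimization is strongly convex and $\norm{D_\Delta}\leq c$. Dynamic programming and \eqref{eq:onestep} give
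\begin{equation}\label{eq:dp}
I+D_\Delta=\Ric\bigl(I+D_{(\Delta_1,\Delta_2,\dots)}\bigr)+C\Delta_0C .
\end{equation}

To describe the controller for the terminal weight $I+D_\Delta$, put
\[
g_s\coloneqq CF^s\Gamma,\qquad (Gv)_k\coloneqq\sum_{s=0}^kg_sv_{k-s},\qquad (G^*\xi)_k=\sum_{s\geq0}g_s^*\xi_{k+s}.
\]
By \eqref{eq:diss}, $G$ is a contraction on $\ell^2$. Since it is causal, $[Gv]_L\leq[v]_L$ for all $L$. From a state $x_{-1}$, the minimizer in \eqref{eq:onestep} with $D=D_\Delta$ is the first move $v_0=Kx_{-1}$ of the minimizer of $\sum_{k\geq0}(|v_k|^2+y_k^\top\Delta_ky_k)$. Therefore $\Phi(I+D_\Delta)=F+\Gamma K$, where $K$ is determined by the optimality conditions
\begin{equation}\label{eq:opt}
v=-G^*\Delta y,\qquad y=f+Gv,
\end{equation}
with $f_k=CF^{k+1}x_{-1}$. Since $c<1$, \eqref{eq:opt} has a unique solution in $\ell^2$ for every real or complex $f\in\ell^2$.

\section{Main Results}

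\subsection{Asymptotic stability and suboptimality}

The first lemma shows that $\mathcal D_c$ describes the late iterates. Let $\gamma$ be the least constant with $V_\infty\leq\gamma V_1$, and put
\[
\beta\coloneqq\gamma\,\frac{1+c}{1-c},\qquad \hat c_i\coloneqq c+\beta^2(1-1/\beta)^{i-1}.
\]

\begin{lem}\label{lem:iterates}
For errors of level $c$, we have $0\preceq P_i\preceq(1+c)I$, and $P_i-I\in\mathcal D_{\hat c_i}$ whenever $i\geq1$ and $\hat c_i<1$. Conversely, for every $D\in\mathcal D_c$, there are errors of level $c$ for which $I+D$ is an accumulation point of $(P_i)$.
\end{lem}

\begin{proof}
Taking $v=0$ in \eqref{eq:onestep} gives $\Ric((1+c)I)+cW\preceq I+c(F^\top F+W)\preceq(1+c)I$. Consider two runs $P_j,\tilde P_j$ with the same errors, started anywhere between $0$ and $(1+c)I$. By monotonicity of $\Ric$, both satisfy
\[
(1-c)W\preceq P_j\preceq(1+c)I\preceq\beta(1-c)W,\qquad j\geq1 .
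\]
In particular, $\tilde P_1-P_1\preceq\beta P_1$. Write $\Phi_j\coloneqq\Phi(P_j)$. The optimal input for $P_j$ is feasible for $\tilde P_j$, and its running cost is at least $V_1$. Hence
\[
\tilde P_{j+1}-P_{j+1}\preceq\Phi_j^\top(\tilde P_j-P_j)\Phi_j,\qquad
\Phi_j^\top P_j\Phi_j\preceq P_{j+1}-(1-c)W\preceq(1-1/\beta)P_{j+1}.
\]
Induction gives $\tilde P_i-P_i\preceq\beta(1-1/\beta)^{i-1}P_i$, and by symmetry
\begin{equation}\label{eq:forget}
\pm(\tilde P_i-P_i)\preceq\beta^2(1-1/\beta)^{i-1}W .
\end{equation}
For $\tilde P_0=I$, \eqref{eq:dp} shows that $\tilde P_i=I+D_\Delta$, with $\Delta_k=C^{-1}E_{i-1-k}C^{-1}$ for $k<i$ and $\Delta_k=0$ otherwise. Adding $C^{-1}(P_i-\tilde P_i)C^{-1}$ to $\Delta_0$ proves $P_i-I\in\mathcal D_{\hat c_i}$.

For the converse, let $D=D_\Delta$ and concatenate the error blocks $(C\Delta_{N-1}C,\dots,C\Delta_0C)$ for $N=1,2,\dots$. By \eqref{eq:dp} and \eqref{eq:forget}, the iterates at the ends of the blocks tend to $I+D$.
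\end{proof}

The next lemma introduces the dimension; its first bound is a variant of the estimate in \cite{BD}. We use von Neumann's inequality \cite{vN}, which states that $\norm{p(F)}\leq\norm p_\infty$ for every contraction $F$ and polynomial $p$. We also use that every nonincreasing summable sequence $\omega_s\geq0$ satisfies
\begin{equation}\label{eq:abel}
\sum_s\omega_s|y_s|^2\leq[y]^2\sum_s\omega_s,\qquad \sum_s\omega_s|y_s|\leq[y]\sum_s\omega_s,
\end{equation}
as follows by writing $\omega_s=\sum_{L>s}(\omega_{L-1}-\omega_L)$.

\begin{lem}\label{lem:gain}
There is a nonincreasing sequence $h_s$ with $\sum_sh_s\leq2n$ such that, for all polynomials with $\norm p_\infty\leq1$ and all unit vectors $e$,
\[
\norm{Cp(F)F^s\Gamma}\leq h_s,\qquad \sum_{s\geq0}(s+1)|Cp(F)F^s\Gamma e|^2\leq n .
\]
Moreover, $|(G^*\xi)_0|\leq2n[\xi]$ and $[G^*\xi]\leq2\sqrt2\,n[\xi]$ for all $\xi\in\ell^2$.
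\end{lem}

\begin{proof}
Taking traces in \eqref{eq:gram} gives $\sum_k\norm{CF^k}^2\leq n$ and $\sum_k\norm{F^k\Gamma}^2\leq n$. Let $h_s\coloneqq\norm{CF^{\lceil s/2\rceil}}\,\norm{F^{\lfloor s/2\rfloor}\Gamma}$. This sequence is nonincreasing, and by the Cauchy--Schwarz inequality its even and its odd terms each sum to at most $n$. The first bound follows from von Neumann's inequality. The second sum equals $\sum_{j,k}|CF^jp(F)F^k\Gamma e|^2$, which is at most $\sum_k|F^k\Gamma e|^2\leq n$ by \eqref{eq:gram}.

The bound on $(G^*\xi)_0$ follows from \eqref{eq:abel}. Averaging $|(G^*\xi)_k|^2\leq2n\sum_sh_s|\xi_{k+s}|^2$ over $k<L$ gives
\[
[G^*\xi]_L^2\leq2n\sum_j\omega_j|\xi_j|^2,\qquad \omega_j\coloneqq\frac1L\sum_{s=\max\{0,j-L+1\}}^jh_s .
\]
The $\omega_j$ sum to at most $2n$, are nondecreasing up to $j=L-1$, and are nonincreasing afterwards. Raising the first $L$ of them to $\omega_{L-1}\leq2n/L$ yields a nonincreasing sequence with sum at most $4n$. Now \eqref{eq:abel} gives $[G^*\xi]_L^2\leq8n^2[\xi]^2$.
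\end{proof}

\begin{thm}\label{thm:stable}
Consider \eqref{eq:vi} for a problem of order $n$ with errors of level $c$. If $i\geq1$ and $7n\hat c_i<1$, then $\kappa_i$ is exponentially stabilizing and
\begin{equation}\label{eq:subopt}
J_i^{\rm cl}(x)\leq\biggl(1+\Bigl(\frac{2n\hat c_i}{1-7n\hat c_i}\Bigr)^2\biggr)V_\infty(x)\qquad\text{for all }x .
\end{equation}
Since $\hat c_i\to c$, it follows that $c_n^\star\geq1/(7n)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:iterates}, $P_i=I+D_\Delta$ with $\norm{\Delta_k}\leq\hat c_i$. Put $\theta\coloneqq2n\hat c_i$ and $\mu\coloneqq\theta/(1-\sqrt2\theta)$. Since $4+2\sqrt2<7$, we have $0<2\mu<1$.

\textit{First move.} For any $f\in\ell^2$, Lemma~\ref{lem:gain} shows that the solution of \eqref{eq:opt} satisfies $[y]\leq[f]+[v]\leq[f]+\sqrt2\theta[y]$ and $|v_0|\leq\theta[y]$. Writing the linear map $f\mapsto v_0$ as $v_0=\sum_s\Lambda_sf_s$, we obtain
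\begin{equation}\label{eq:first}
\Bigl|\sum_s\Lambda_sf_s\Bigr|\leq\mu[f].
\end{equation}

\textit{Stability.} Let $|z|=1$, let $e$ be a unit vector, and put $x_{-1}\coloneqq(zI-F)^{-1}\Gamma e$. From this state, the input $z^ke$ produces $x_k=z^{k+1}x_{-1}$, and \eqref{eq:diss} gives $|Cx_k|\leq1$. The free response $f$ is the difference of this output and $G(z^ke)_k$, so $[f]\leq2$. By \eqref{eq:first},
\begin{equation}\label{eq:loop}
\norm{K(zI-F)^{-1}\Gamma}\leq2\mu<1,\qquad|z|=1 .
\end{equation}
Thus $F+t\Gamma K$ has no eigenvalue on the unit circle for $t\in[0,1]$. As $\rho(F)<1$, we conclude that $\rho(F+\Gamma K)<1$.

\textit{Suboptimality.} Since $[f]\leq\sup_s|f_s|$, \eqref{eq:first} implies that $(\Lambda_s)$ is summable and that $\norm{\sum_s\Lambda_s\zeta^s}\leq\mu$ for $|\zeta|=1$. With $f_s=CF^{s+1}x$, we have $KF^kx=\sum_s\Lambda_sf_{s+k}$. Parseval's identity and \eqref{eq:gram} give $\sum_k|KF^kx|^2\leq\mu^2|x|^2$. By \eqref{eq:loop}, the closed-loop sequence $v_k=K(F+\Gamma K)^kx$ then satisfies $\norm v_2\leq\mu|x|+2\mu\norm v_2$. The running costs sum to $J_i^{\rm cl}(x)=|x|^2+\norm v_2^2$, and
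\[
\frac{\mu}{1-2\mu}=\frac{\theta}{1-(2+\sqrt2)\theta}\leq\frac{2n\hat c_i}{1-7n\hat c_i}.\qedhere
\]
\end{proof}

\subsection{Destabilizing errors}

The factor $n$ is necessary, even for short horizons and for errors that are multiples of $V_1$.

\begin{thm}\label{thm:unstable}
Let $n\geq2$ and $1/(2n-1)<c<1$. There are single-input data $(A,B,Q,R)$ of order $n$ such that, for every sufficiently small $T$, some periodic error sequence $E_j\in\{-cW,cW\}$ gives $\rho(\Phi(P_i))>1$ for infinitely many $i$. Hence $c_n^\star\leq1/(2n-1)$.
\end{thm}

\begin{proof}
\textit{Plant.} For small $r>0$, put $b_j\coloneqq r^{n-j}$ and $R=1$, and consider the controllable system
\[
\dot x_j=b_j(x_j-x_n)\quad(j<n),\qquad \dot x_n=u .
\]
Let $\mathbf1$ be the vector of ones. Since $A\mathbf1=0$, adding all columns to the last one gives
\begin{equation}\label{eq:det}
\det(BB^\top P-A)=(-1)^{n-1}b_1\cdots b_{n-1}\,\mathbf e_n^\top P\mathbf1 .
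\end{equation}
If this number is negative, then $A-BB^\top P$ has a positive eigenvalue.

\textit{A time-varying weight.} Let $q_j\coloneqq1+(-1)^jc$. Put $q(t)\coloneqq q_j$ for $r^{1/2}\leq b_jt<r^{-1/2}$, $j=1,\dots,n$, and extend $q$ by $q_n$ for smaller and by $q_1$ for larger $t\geq0$. Let $x(0)^\top\Pi x(0)$ be the infimum of $\int_0^\infty(qx_n^2+u^2)\,dt$ over square-integrable trajectories. These correspond to the functions $y=x_n\in H^1(0,\infty)$ with
\begin{equation}\label{eq:moments}
\int_0^\infty b_ie^{-b_it}y(t)\,dt=x_i(0)\quad(i<n),\qquad y(0)=x_n(0).
\end{equation}
For $j<n$, let $\phi_j\in H^1$ solve $-\ddot\phi_j+q\phi_j=e^{-b_jt}$ with $\dot\phi_j(0)=0$. Let $\phi_n\in H^1$ solve $-\ddot\phi_n+q\phi_n=0$ with $\phi_n(0)=1$, so that $\dot\phi_n(0)=-\int(\dot\phi_n^2+q\phi_n^2)<0$.

Suppose that $y=\sum_j\lambda_j\phi_j$ satisfies \eqref{eq:moments} for $x(0)=\mathbf1$. For every $\eta\in H^1$ whose $n-1$ integrals in \eqref{eq:moments} vanish, integration by parts gives
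\[
\int_0^\infty(qy\eta+\dot y\dot\eta)\,dt=-\lambda_n\dot\phi_n(0)\eta(0).
\]
Taking $\eta(0)=0$ shows that $y$ is optimal. Taking for $\eta$ the optimal function for $x(0)=\mathbf e_n$ shows that $\mathbf e_n^\top\Pi\mathbf1$ has the sign of $\lambda_n$.

\textit{Separation of time scales.} By the maximum principle, $0\leq\phi_j\leq1/(1-c)$ and $\phi_n(t)\leq e^{-t\sqrt{1-c}}$. For $j<n$, on the interval where $q=q_i$ by definition, $\phi_j-e^{-b_jt}/(q_i-b_j^2)$ is a uniformly bounded solution of $\ddot\eta=q_i\eta$. It is therefore exponentially small in the distance from the end points of that interval. Hence, for $i,j<n$ and $s>0$, as $r\to0$, the value $q_i\phi_j(s/b_i)$ tends to $1$, $e^{-s}$, or $0$ according as $j<i$, $j=i$, or $j>i$. Using $\dot\phi_j(0)=0$, we likewise get $\phi_j(0)\to1/q_n$. By dominated convergence, the linear system \eqref{eq:moments} for $\lambda$ tends to the nonsingular triangular system
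\[
\sum_{j<i}\lambda_j+\tfrac12\lambda_i=q_i\quad(i<n),\qquad \sum_{j<n}\lambda_j+q_n\lambda_n=q_n .
\]
The partial sums $S_i=\lambda_1+\dots+\lambda_i$ of its solution satisfy $S_i=2q_i-S_{i-1}$ for $i<n$. Thus
\[
(-1)^{n-1}q_n\lambda_n=(-1)^{n-1}q_n+2\sum_{i<n}(-1)^{i-1}q_i=1-(2n-1)c<0 .
\]
We can therefore fix $r$ so that \eqref{eq:det} is negative for $P=\Pi$.

\textit{Return to value iteration.} Let $Q\coloneqq\mathbf e_n\mathbf e_n^\top+\varepsilon I$, and let $\Pi_\varepsilon$ be the optimal cost matrix at time $0$ for the weight $q(t)Q$. Exchanging infima shows that $\Pi_\varepsilon\downarrow\Pi$ as $\varepsilon\downarrow0$. Fix $\varepsilon$ and a compact neighborhood $\mathcal U$ of $\Pi_\varepsilon$ on which \eqref{eq:det} is negative. Consider
\begin{equation}\label{eq:rde}
-\dot P=A^\top P+PA-PBB^\top P+q(t)Q,\qquad 0\preceq P(\tau)\preceq(1+c)P_\infty .
\end{equation}
As $q$ is eventually constant, $P(0)\to\Pi_\varepsilon$ as $\tau\to\infty$, uniformly in $P(\tau)$ by monotonicity. Fix $\tau$ such that $P(0)$ always lies in the interior of $\mathcal U$.

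Uniformly for bounded $P\succeq0$,
\begin{align*}
\Ric(P)+(q-1)W&=P+T(A^\top P+PA-PBB^\top P+qQ)+O(T^2),\\
\Phi(P)&=I+T(A-BB^\top P)+O(T^2).
\end{align*}
With the block of errors $(q(kT)-1)W$, $k=\lceil\tau/T\rceil-1,\dots,0$, the iteration \eqref{eq:vi} is thus a convergent one-step scheme for \eqref{eq:rde}. For small $T$, this block maps every $P$ between $0$ and $(1+c)P_\infty$ into $\mathcal U$, where $\rho(\Phi(\cdot))>1$. By Lemma~\ref{lem:iterates}, all iterates lie between these bounds, so the block can be repeated periodically.
\end{proof}

\subsection{The margin in high dimensions}

The sharper upper bound uses two single-input building blocks.

\begin{lem}\label{lem:blocks}
Let $\varepsilon>0$ and $N\geq1$, and let $\mathcal I\subset(0,\infty)$ be compact. There are normalized single-input triples $(A_0,b_0,Q_0)$ of order $N$, independent of $\mathcal I$, and $(A_1,b_1,Q_1)$ of order $2$ such that
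\[
\int_0^\infty|Q_0^{1/2}e^{A_0t}b_0|\,dt>2N-1-\varepsilon,\qquad
|Q_1^{1/2}e^{A_1t}A_1^{-1}b_1|>2-\varepsilon\quad(t\in\mathcal I).
\]
\end{lem}

\begin{proof}
By the strict bounded real lemma \cite{ZDG}, a stable, strictly proper transfer function with $H_\infty$ norm below one has a realization $d^\top(sI-A)^{-1}b$ of the same order with $A+A^\top+bb^\top+dd^\top\prec0$. Then $Q\coloneqq-(A+A^\top+bb^\top)$ gives a normalized triple with $|Q^{1/2}x|\geq|d^\top x|$. We apply this to the functions
\[
\frac1{s+1}\prod_{j=1}^{N-1}\frac{s-r^j}{s+r^j}\qquad\text{and}\qquad\frac{s-r}{(1+rs)(s+r)},
\]
which have norm one, after multiplying them by a constant slightly below one.

The first has the impulse response $\sum_{j=0}^{N-1}\alpha_jr^je^{-r^jt}$, where $|\alpha_0|\to1$ and $|\alpha_j|\to2$ for $j\geq1$ as $r\to0$. The densities $r^je^{-r^jt}$ concentrate on the disjoint intervals $r^{1/2}<r^jt<r^{-1/2}$, so the $L^1$ norm tends to $2N-1$. For the second, $d^\top e^{At}A^{-1}b$ is the step response minus the static gain. The static gain is $-1$, and the step response tends to $1$ uniformly on $\mathcal I$ as $r\to0$.
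\end{proof}

\begin{thm}\label{thm:constant}
The error margin satisfies
\[
\frac12\ln\frac{1+\sqrt5}2\leq\liminf_{n\to\infty}nc_n^\star\leq\limsup_{n\to\infty}nc_n^\star\leq\frac14 .
\]
\end{thm}

\begin{proof}[Proof of the upper bound]
We make the factor $2n$ in Lemma~\ref{lem:gain} and the factor $2$ in \eqref{eq:loop} nearly tight at once, at $z=-1$.

\textit{Plant.} Let $T=1$ and $n=N+4l$ with $N\geq2$, $l\geq1$. Take the first triple of Lemma~\ref{lem:blocks} with $\varepsilon<1$. There is a continuous $\phi:\R\to\R^N$ with compact support $\mathcal I\subset(0,\infty)$ and $|Q_0^{-1/2}\phi|\leq1$ such that
\[
\nu(\tau)\coloneqq\int_\tau^\infty b_0^\top e^{A_0^\top(s-\tau)}\phi(s)\,ds\qquad\text{satisfies}\qquad\nu(0)>2N-2 .
\]
Take the second triple for this $\mathcal I$. With blocks indexed by $j=0,\dots,l$, define
\begin{align*}
\bar A&\coloneqq\diag(A_0,A_1\otimes I_2,\dots,A_1\otimes I_2),&
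\Omega&\coloneqq\diag\bigl(0,\pi I_2\otimes\Psi,3\pi I_2\otimes\Psi,\dots,(2l-1)\pi I_2\otimes\Psi\bigr),\\
\bar Q&\coloneqq\diag(Q_0,Q_1\otimes I_2,\dots,Q_1\otimes I_2),&
b&\coloneqq(b_0;\sqrt2\,b_1\otimes\mathbf e_1;\dots;\sqrt2\,b_1\otimes\mathbf e_1).
\end{align*}
Let $A'\coloneqq\frac12(\bar A-\bar A^\top-bb^\top-\bar Q)$. For $a>0$, the triple
\[
A_c\coloneqq\Omega+aA',\qquad B\coloneqq\sqrt a\,b,\qquad Q\coloneqq a\bar Q
\]
is normalized. We let $a\to0$ with all other data fixed. The matrix $e^{\Omega t}$ is orthogonal and $2$-periodic, and it commutes with $\bar A$, $\bar A^\top$, and $\bar Q$. The mean of $e^{-\Omega t}bb^\top e^{\Omega t}$ over a period is $\diag(b_0b_0^\top,b_1b_1^\top\otimes I_2,\dots)$, so the mean of $e^{-\Omega t}A'e^{\Omega t}$ is $\bar A$. Consequently,
\begin{equation}\label{eq:avg}
e^{2A_c}=I+2a\bar A+O(a^2),\qquad e^{A_ct}=e^{\Omega t}e^{a\bar At}+O(a),\qquad W=a\bar Q+O(a^2).
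\end{equation}
The second estimate follows from the first and is uniform for bounded $at\geq0$. The third follows from the Riccati differential equation on $[0,1]$.

\textit{A prescribed trajectory.} Put $p_k\coloneqq\sqrt a\,(\phi(ak);0)$, $\xi_k\coloneqq C^{-1}p_k$, and
\[
v(t)\coloneqq B^\top\sum_{k\geq t}e^{A_c^\top(k-t)}p_k,\qquad t>-1 .
\]
By \eqref{eq:avg}, $|\xi_k|\leq1+o(1)$ and $v(t)=\nu(at)+o(1)$, uniformly. Let $x(\cdot)$ solve $\dot x=A_cx+Bv$ on $[-1,\infty)$ with $x(0)=-x(-1)$. By the definition of $\Gamma$, the samples $x_k=x(k)$ satisfy $x_k=Fx_{k-1}+\Gamma v_k$ with $v_k\coloneqq(G^*\xi)_k$.

Extending $x$ and $v$ antiperiodically from $[-1,0]$ to $[-2,0]$ gives
\[
(I-e^{2A_c})x(0)=\sqrt a\,\nu(0)\Bigl(\int_0^1e^{\Omega t}b\,dt-\int_1^2e^{\Omega t}b\,dt+o(1)\Bigr).
\]
Hence $\sqrt a\,x(0)$ converges, and its block $j\geq1$ tends to $-\nu(0)(A_1^{-1}b_1)\otimes u_j$, where
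\[
u_j\coloneqq\sqrt2\int_0^1e^{(2j-1)\pi\Psi t}\mathbf e_1\,dt,\qquad
\sigma_l\coloneqq\sum_{j=1}^l|u_j|^2=\frac8{\pi^2}\sum_{j=1}^l\frac1{(2j-1)^2}.
\]
For $ak\in\mathcal I$, the input on $[0,k]$ contributes
\[
\int_0^{ak}e^{\Omega(k-\tau/a)}e^{\bar A(ak-\tau)}b\,\nu(\tau)\,d\tau+o(1)
\]
to $\sqrt a\,x(k)$. This term is bounded, and its blocks $j\geq1$ tend to zero by integration by parts. Therefore $y_k\coloneqq Cx_k$ satisfies
\[
|y_k|\geq(2N-2)(2-\varepsilon)\sqrt{\sigma_l}-o(1),\qquad ak\in\mathcal I .
\]

\textit{Errors.} Let $c<1$ exceed $1/((2N-2)(2-\varepsilon)\sqrt{\sigma_l})$. For small $a$, we have $x_{-1}\neq0$, and $|\xi_k|<c|y_k|$ for the finitely many $k$ with $\xi_k\neq0$. Both properties persist if the boundary condition is changed to $x(0)=zx(-1)$ with $z<-1$ close to $-1$. Choose $\Delta_k$ as a scalar multiple of a reflection, with $\Delta_ky_k=-\xi_k$ and $\norm{\Delta_k}\leq c$. Then $(v_k,y_k)$ solves \eqref{eq:opt}, so $z$ is an eigenvalue of $\Phi(I+D_\Delta)$. Lemma~\ref{lem:iterates} gives $c_n^\star\leq c$. Finally, let $\varepsilon\to0$, take $l=\lfloor\sqrt n\rfloor$, and use $\sigma_l\to1$.
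\end{proof}

\begin{proof}[Proof of the lower bound]
Suppose that $c\leq1/(4n)$ and that $\rho(\Phi(I+D_\Delta))\geq1$ for some problem of order $n$ and some $D_\Delta\in\mathcal D_c$. By Lemma~\ref{lem:iterates}, it suffices to show that $2nc\geq\arsinh\frac12-o(1)$, since $\arsinh\frac12=\ln\frac{1+\sqrt5}2<\frac12$. Here $o(1)$ refers to $n\to\infty$ and is uniform in the problem, the errors, and all indices.

\textit{A marginal trajectory.} The gain $K$ for $t\Delta$ is continuous in $t\in[0,1]$ and vanishes at $t=0$. After scaling $\Delta$, we may thus assume that $F+\Gamma K$ has an eigenvalue $z$ with $|z|=1$. Let $(v,y)$ solve \eqref{eq:opt} for an eigenvector $x_{-1}$. Since $\norm F<1$, we have $v_0\neq0$, and we normalize $|v_0|=1$. Replace $F,v_k,y_k$ by $\bar zF,\bar z^kv_k,\bar z^ky_k$. This preserves \eqref{eq:diss} and Lemma~\ref{lem:gain}, and makes the initial state an equilibrium for the constant input $v_0$. With $\xi\coloneqq-\Delta y$,
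\[
y=y_0+G(v-v_0),\qquad|y_0|\leq1,\qquad v=G^*\xi,\qquad|\xi_s|\leq c|y_s| .
\]
Lemma~\ref{lem:gain} gives $[y]\leq2+[y]/\sqrt2$, so $[y]\leq7$.

\textit{Weights.} Let $H\coloneqq\lceil n^{1/8}\rceil+1$ and $\tilde h_s\coloneqq h_{s-\lfloor s/H\rfloor}$. This sequence is $h$ with the terms $h_{j(H-1)}$, $j\geq1$, repeated once. Hence $\sum_s\tilde h_s\leq2nH/(H-1)\leq4n$. Define
\[
\omega_s\coloneqq c\min\Bigl\{\tilde h_s,\frac{\sqrt n}{s+1}\Bigr\},\qquad m_L\coloneqq\sum_{s\geq L}\omega_s|y_s|,\qquad M\coloneqq m_0 .
\]
Then $\omega$ is nonincreasing, $\sum_s\omega_s\leq2nc+o(1)$, $(s+1)\omega_s\leq n^{-1/2}$, and $M\leq7$. We claim that, for every polynomial $p$ of degree at most $d$ and every set $S$ of integers $s\geq Hd$,
\begin{equation}\label{eq:mult}
\Bigl|\sum_{s\in S}\sum_{t\leq d}p_tg_{s-t}^*\xi_s\Bigr|\leq\norm p_\infty\Bigl(\sum_{s\in S}\omega_s|y_s|+o(1)\Bigr).
\end{equation}
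Let $\norm p_\infty=1$ and let $e$ be a unit vector. We have $\sum_t\bar p_tg_{s-t}=C\tilde p(F)F^{s-d}\Gamma$ for a polynomial with $\norm{\tilde p}_\infty=1$. By Lemma~\ref{lem:gain}, the numbers $\alpha_s\coloneqq|\sum_t\bar p_tg_{s-t}e|$ satisfy
\begin{equation}\label{eq:alpha}
\alpha_s\leq h_{s-d}\leq\tilde h_s\quad(s\geq Hd),\qquad\sum_{s\geq Hd}(s+1)\alpha_s^2\leq2n .
\end{equation}
The inner product of $e$ with the sum in \eqref{eq:mult} has modulus at most $c\sum_{s\in S}\alpha_s|y_s|$. Where $\tilde h_s\leq\sqrt n/(s+1)$, we have $c\alpha_s\leq\omega_s$. At the other indices, $1/(s+1)<\tilde h_s/\sqrt n$. By the Cauchy--Schwarz inequality and \eqref{eq:abel}, these contribute at most
\[
c\sqrt{2n}\Bigl(n^{-1/2}\sum_s\tilde h_s|y_s|^2\Bigr)^{1/2}=O(n^{-1/4}).
\]
This proves \eqref{eq:mult}. Taking $p=1$ and all $s\geq0$ gives $M\geq1-o(1)$.

\textit{The input on a window.} For $L\geq1$ and $0\leq t\leq HL$, define
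\[
w_t^L\coloneqq\sum_{s\geq H^2L}g_{s-t}^*\xi_s,\qquad
q_L(\zeta)\coloneqq\frac1L\sum_{t<HL}\Bigl(1-\frac1L\Bigr)^t\zeta^t,\qquad
a_L\coloneqq\sum_tq_{L,t}w_t^L .
\]
Since $G^*$ is a contraction on $\ell^2$, and by \eqref{eq:mult} for monomials,
\begin{equation}\label{eq:window}
[v-w^L]_L\leq7cH=o(1),\qquad|w_t^L|\leq m_L+o(1).
\end{equation}
On the unit circle, $q_L$ is within $e^{-H}$ of $1/(L-(L-1)\zeta)$, whose denominator has real part at least one. Hence $\norm{2q_L-1}_\infty\leq1+2e^{-H}$. Two applications of \eqref{eq:mult} give
\[
|2a_L-w_0^L|\leq m_{H^2L}+o(1),\qquad|w_0^L-v_0|\leq M-m_{H^2L}+o(1).
\]
Thus $|2a_L-v_0|\leq M+o(1)$, which implies
\begin{equation}\label{eq:mean}
2\operatorname{Re}\langle a_L,v_0\rangle\geq1-M-o(1),\qquad2|a_L-v_0|\leq1+M+o(1).
\end{equation}

\textit{Most windows are regular.} Fix $\varepsilon\in(0,1)$; from now on, $o(1)$ may depend on $\varepsilon$. Call $L$ \emph{regular} if $|\sum_{t<k}(w_t^L-a_L)|\leq\varepsilon L$ for all $k\leq L$. Suppose that $L_1,\dots,L_N$ lie in distinct dyadic intervals $[2^i,2^{i+1})$ and violate this condition at $k_1,\dots,k_N$. Put
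\[
p^j(\zeta)\coloneqq\frac1{L_j}\Bigl(\sum_{t<k_j}\zeta^t-k_jq_{L_j}(\zeta)\Bigr),\qquad z_j\coloneqq\sum_tp_t^jw_t^{L_j},
\]
so that $|z_j|>\varepsilon$. Let $|\zeta|=1$ and $\delta\coloneqq|1-\zeta|$. Up to the error $e^{-H}$ in $q_{L_j}$, each of the two terms of $p^j$ is within $L_j\delta$ of $k_j/L_j$ and has modulus at most $2/(L_j\delta)$. Therefore
\[
\sum_j|p^j(\zeta)|\leq4\sum_j\min\{L_j\delta,(L_j\delta)^{-1}\}+Ne^{-H}\leq32+Ne^{-H}.
\]
By the parallelogram law, some choice of signs gives $|\sum_j\pm z_j|\geq\varepsilon\sqrt N$. In this sum, the coefficient of $\xi_s$ is $\sum_tp_tg_{s-t}^*$ for the polynomial $p=\sum_{j:H^2L_j\leq s}\pm p^j$, whose degree is at most $s/H$. The first bound in \eqref{eq:alpha} yields
\[
\varepsilon\sqrt N\leq(32+Ne^{-H})\,c\sum_s\tilde h_s|y_s|\leq7(32+Ne^{-H}).
\]
This fails for $N=\lceil(225/\varepsilon)^2\rceil$ and large $n$. The irregular $L$ thus lie in a number of dyadic intervals bounded in terms of $\varepsilon$ alone.

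\textit{The output on a regular window.} Let $L$ be regular, and write $\langle\cdot\rangle_L$ for the mean over $0\leq t<L$. Put $\eta\coloneqq G(w^L-v_0)$. By \eqref{eq:window} and \eqref{eq:mean}, we have $[y-y_0-\eta]_L=o(1)$ and
\[
[\eta]_L^2\leq[w^L-v_0]_L^2\leq m_L^2+M+2\varepsilon+o(1).
\]
Next, $\eta=G(a_L-v_0)+\chi$ with $\chi\coloneqq G(w^L-a_L)$. The first term has a mean of norm at most $|a_L-v_0|$. Since $G$ commutes with summation, regularity shows that $Z_k\coloneqq\sum_{t\leq k}\chi_t$ satisfies $[Z]_L\leq\varepsilon L$. As $[\chi]_L=O(1)$,
\[
|Z_{L-1}|^2\leq2\sum_{k<L}|Z_k||\chi_k|\leq2L[Z]_L[\chi]_L=O(\varepsilon L^2).
\]
Hence $2|\langle\eta\rangle_L|\leq1+M+O(\sqrt\varepsilon)+o(1)$. Expanding $[y_0+\eta]_L^2$ now gives
\begin{equation}\label{eq:psi}
[y]_L^2\leq\psi(m_L)^2+O(\sqrt\varepsilon)+o(1),\qquad\psi(m)\coloneqq\sqrt{2+2M+m^2}.
\end{equation}

\textit{Summation over windows.} The function $\psi$ is increasing, and $m_s-m_{s+1}=\omega_s|y_s|$. Writing $\omega_s=\sum_{L>s}(\omega_{L-1}-\omega_L)$, we obtain
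\[
\arsinh\frac M{\sqrt{2+2M}}=\int_0^M\frac{dm}{\psi(m)}\leq\sum_{s\geq0}\frac{\omega_s|y_s|}{\psi(m_{s+1})}\leq\sum_{L\geq1}L(\omega_{L-1}-\omega_L)\frac{[y]_L}{\psi(m_L)} .
\]
The weights $L(\omega_{L-1}-\omega_L)$ sum to $\sum_s\omega_s\leq2nc+o(1)$. Their sum over one dyadic interval is at most $2^{i+1}\omega_{2^i-1}\leq2n^{-1/2}$, so the irregular $L$ contribute $o(1)$. By \eqref{eq:psi}, the right-hand side is at most $2nc+O(\sqrt\varepsilon)+o(1)$. The left-hand side increases with $M\geq1-o(1)$ and is thus at least $\arsinh\frac12-o(1)$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{rem}
The plants behind the constant $1/4$ have resonances near odd multiples of $\pi/T$, so they are tuned to the horizon. Theorem~\ref{thm:unstable} needs no such tuning. Both constructions use widely separated time scales, and an individual problem may tolerate much more than $c_n^\star$.
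\end{rem}

\section{Analytical Studies}

\subsection{A stopping test that never succeeds}\label{sec:test}
Given $c\in(0,1)$, choose $\eta>0$ such that $\varrho\coloneqq e^{-2\eta}$ satisfies $1-\varrho\leq2c$. Let
\[
A=\tfrac\pi2\Psi-\eta I,\qquad B=0,\qquad Q=2\eta I,\qquad R=1,\qquad T=1 .
\]
Then $\Ric(P)=(1-\varrho)I+\varrho\Psi^\top P\Psi$, and the running cost over one horizon is $(1-\varrho)|x|^2$. With $Z\coloneqq\diag(1,-1)$, the errors $E_j=(-1)^jc(1-\varrho)Z$ have level $c$ and give $P_j=(1-\varrho^j)(I-(-1)^jcZ)$. Hence
\[
\norm{P_{j+1}-P_j}\geq\varrho^j(1-\varrho)+2c(1-\varrho^j)\geq1-\varrho .
\]
The test of \cite{MS} therefore has $c_\delta\geq1$ at every iteration. Theorem~\ref{thm:stable} applies to all late iterates whenever $c<1/14$.

\subsection{Sharpness of the suboptimality bound}
For late iterates and small $c$, the factor in \eqref{eq:subopt} is $1+4n^2c^2+O(c^3)$. For $n=2$ and $c=0.01$, it is below $1.0022$, while the factor of \cite{MS} is at least $1.0202$. We now show that the coefficient $4n^2$ is asymptotically optimal.

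Let $n\geq2$ and $0<\alpha<2n-3$. Take the first triple of Lemma~\ref{lem:blocks} with $N=n-1$ and integral greater than $\alpha$. Append an uncontrolled state to obtain the normalized triple
\[
A_c=\diag(A_0,-\eta),\qquad B=(b_0;0),\qquad Q=\diag(Q_0,2\eta).
\]
Put $e\coloneqq B/|B|$ and $\varrho\coloneqq e^{-\eta T}$, so that $F\mathbf e_n=\varrho\,\mathbf e_n$ and $C\mathbf e_n=\sqrt{1-\varrho^2}\,\mathbf e_n$. The vectors $g_se$ do not depend on $\eta$. As $T\to0$, we have $C/\sqrt T\to Q^{1/2}$ and $\Gamma e/\sqrt T\to B$. By Fatou's lemma, we can fix $T$ and then $\eta$ such that $\sum_s|g_se|\varrho^{s+1}>\alpha$.

Let $\Delta_s$ be $c$ times a reflection that maps $\mathbf e_n$ to the direction of $g_se$. By \eqref{eq:opt}, $K=-\sum_sg_s^\top\Delta_sCF^{s+1}+O(c^2)$ as $c\to0$. The excess cost from $\mathbf e_n$ is thus
\[
\sum_{k\geq0}|K(F+\Gamma K)^k\mathbf e_n|^2\geq\frac{|e^\top K\mathbf e_n|^2}{1-\varrho^2}-O(c^3)\geq\alpha^2c^2
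\]
for small $c$. By Lemma~\ref{lem:iterates}, some errors of level $c$ give $\limsup_iJ_i^{\rm cl}(\mathbf e_n)/V_\infty(\mathbf e_n)\geq1+\alpha^2c^2$. Hence $4n^2$ cannot be replaced by any number below $(2n-3)^2$.

\section{Conclusion}
For linear-quadratic problems with quadratic errors, a bound on the error relative to the cost over one horizon suffices for stability and near-optimality of all late controllers, even when the iterates keep oscillating. The level tolerated by all problems has exact order $1/n$, and its asymptotic constant lies between $0.2406$ and $0.25$. Above this level some additional condition, such as the stopping test of \cite{MS}, is necessary. It remains open whether $nc_n^\star$ converges, what its limit would be, and whether Theorem~\ref{thm:unstable} is sharp for small $n$.

\end{document}
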